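# The Sharp Polynomial-time Lebesgue-type Inequality for μ-coherent Dictionaries under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which Lebesgue-type inequalities an efficient algorithm can guarantee for finite μ-coherent dictionaries in real Hilbert spaces. Fix $0<\alpha<1/2$, $K\ge1$ and $\varepsilon>0$. For $m\mu\le\alpha$ we give a polynomial-time algorithm that uses at most $Km$ terms and comes within the factor $(1+\varepsilon)B(\alpha,K)$ of the best $m$-term error, where

$$B(\alpha,K)^2=\max\Big\{1,\ \frac{1-\alpha}{(1-2\alpha)(1+K\alpha)}\Big\}.$$

Assuming the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm guarantees a constant $B$ with $1\le B<B(\alpha,K)$. For $m\le1/(20\mu)$, the value of $B(\alpha,K)$ is $1.0026\ldots$ with $m$ terms and $1$ with $10m/9$ terms. In quasi-polynomial time, the constant $1+\varepsilon$ is attained with $m$ terms for every fixed $\alpha<1/2$.

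***Keywords:*** *Lebesgue-type inequalities, best m-term approximation, coherence, greedy algorithms, hardness of approximation*

## 1. Introduction

This paper concerns sparse approximation with respect to dictionaries of small coherence. Greedy algorithms are studied in this setting because a best $m$-term approximant is hard to compute in general, and one wants to know how close an efficient method can come to it. Our starting point is the work of Ye and Wei [22], who lowered the constant for the Orthogonal Matching Pursuit. We ask how far any efficient algorithm can lower it.

We first fix the terminology. A dictionary $\mathcal D=\{\phi_1,\dots,\phi_N\}$ is a finite set of unit vectors in a real Hilbert space $H$. Its coherence is

$$\mu:=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|.$$

Write $\Phi z=\sum_j z_j\phi_j$, and let $\|z\|_0$ be the number of nonzero entries of $z$. The best $m$-term error of $f\in H$ is

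$$\sigma_m(f):=\min_{\|z\|_0\le m}\|f-\Phi z\|.$$

The Orthogonal Matching Pursuit (OMP) repeatedly selects the element most correlated with the residual and projects $f$ onto the span of the selected elements. If $m<\frac12(\mu^{-1}+1)$ and $\sigma_m(f)=0$, it recovers $f$ in $m$ steps [21].

A *Lebesgue-type inequality* for an algorithm with output $z$ has the form

$$\|z\|_0\le A(m),\qquad \|f-\Phi z\|\le B(m)\,\sigma_m(f),\qquad m\le C(\mu). \tag{1}$$

For OMP, Gilbert, Muthukrishnan and Strauss [12] proved (1) with $A(m)=m$, $B(m)=8\sqrt m$ and $C(\mu)$ of order $1/\mu$. They also gave a two-phase algorithm with $B(m)^2=1+O(\mu m^2)$. Tropp [21] improved the factor for OMP to $\sqrt{1+6m}$ for $m\le1/(3\mu)$.

Bounded factors, at the cost of more terms and a shorter range, were obtained by Donoho, Elad and Temlyakov [9] and by Temlyakov and Zheltov [20]. Livshitz [14] reached $A(m)=2m$, $B(m)=2.7$ and $C(\mu)=1/(20\mu)$. His constant was then improved as follows.

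**Theorem A** (Ye and Wei [22]). *If $1\le m\le1/(20\mu)$, then for every $\varepsilon>0$ the error of OMP after $2m$ steps is at most $2.47(1+\varepsilon)\sigma_m(f)$.*

Inequalities with $O(m)$ steps also hold under restricted isometry assumptions [7, 23]. Moreover, $\ell_1$ minimization is stable throughout the range $(2m-1)\mu<1$ [5].

On the negative side, sparse approximation is hard for general dictionaries [11, 17]. Çivril [6] showed that a constant factor with $m$ terms is Unique-Games-hard at coherence $m^{-1+\varepsilon}$. He asked whether the exact optimum can be found efficiently when $\mu=O(1/m)$.

Our aim is to find the exact relation among the three parameters of (1) for polynomial-time algorithms. An input consists of an integer $m\le N$ and the Gram matrix of $f,\phi_1,\dots,\phi_N$, with rational entries. Throughout, $\alpha\in(0,1/2)$ and $K\ge1$ are fixed rational numbers.

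For $B\ge1$, an *$(\alpha,K,B)$-algorithm* is a deterministic algorithm that, on every input with $m\mu\le\alpha$, returns $z$ with

$$\|z\|_0\le Km,\qquad \|f-\Phi z\|\le B\,\sigma_m(f).$$

We allow $f\notin\operatorname{span}\mathcal D$. This does not change the problem, because the inequality for the projection of $f$ onto $\operatorname{span}\mathcal D$ implies the inequality for $f$. Put

$$B(\alpha,K):=\max\Big\{1,\ \sqrt{\frac{1-\alpha}{(1-2\alpha)(1+K\alpha)}}\Big\}.$$

**Theorem 1.** *For every $\varepsilon>0$ there is a polynomial-time $(\alpha,K,(1+\varepsilon)B(\alpha,K))$-algorithm. The degree of the polynomial depends on $\alpha$, $K$ and $\varepsilon$.*

The matching lower bound rests on the following standard hypothesis [8, 16]. Bounded occurrence can be assumed by the reduction of [18].

**Gap-ETH.** *There are constants $\gamma,c_0,\Delta>0$ such that no algorithm solves the following problem in time $O(2^{c_0s})$. The input is a 3-CNF formula with $s$ clauses, each variable occurring in at most $\Delta$ clauses. The algorithm must accept if the formula is satisfiable, and reject if every assignment violates at least $\gamma s$ clauses.*

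**Theorem 2.** *Assume Gap-ETH. If $1\le B<B(\alpha,K)$, there is no polynomial-time $(\alpha,K,B)$-algorithm. This holds even for dictionaries with $|\langle\phi_i,\phi_j\rangle|=\mu$ for all $i\ne j$.*

In the range of Theorem A, we have $B(1/20,1)=\sqrt{190/189}=1.0026\ldots$ and $B(1/20,10/9)=1$. In general, under Gap-ETH, every constant $1+\varepsilon$ is attainable in polynomial time exactly when $K\ge1/(1-2\alpha)$.

Under the same hypothesis, Çivril's question has a negative answer however small the fixed value of $\alpha$ is. Also, no constants $K$ and $B$ serve the whole range $m\mu<1/2$.

The obstruction disappears if slightly more time is allowed.

**Theorem 3.** *For every $\varepsilon>0$ there is an $(\alpha,1,1+\varepsilon)$-algorithm whose running time is $N^{O(\log N)}$ times a polynomial in the input length. The implied constant depends on $\alpha$ and $\varepsilon$.*

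So the problem in Theorem 2 is not NP-hard, unless NP has quasi-polynomial algorithms.

The algorithm of Theorem 1 combines a greedy step with sampling in the spirit of [2]. It is not OMP and is not meant to be practical. Theorem 3 uses Maurey's sampling argument, as in [4], and pipage rounding [1].

For Theorem 2 we need graphs in which it is hard to distinguish an $m$-clique from the absence of dense subgraphs of comparable size. For unrestricted graphs, such hardness is known [15]. The difficulty here is that the graph must define a positive semidefinite Gram matrix. We ensure this by working inside the orthogonality graph of a vector space over a finite field. Lemma 7 adapts the consistency graph of [10], and the conditioning in Lemma 8 is a linear-algebraic version of an idea from [3].

## 2. Preliminary lemmas

From now on $\mu:=\alpha/m$, which is an upper bound for the coherence. Write $\sigma=\sigma_m(f)$. Let $G$ be the Gram matrix of $\mathcal D$, and put $E=G-I$. For a set $T$ of indices, $v_T$ agrees with $v$ on $T$ and vanishes elsewhere.

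**Lemma 1.** *For every $v\in\mathbb R^N$,*

$$\|Ev\|_\infty\le\mu\|v\|_1,\qquad \big|\|\Phi v\|^2-\|v\|_2^2\big|\le\mu\|v\|_1^2\le\mu\|v\|_0\|v\|_2^2.$$

*Proof.* The entries of $E$ are bounded by $\mu$, and $\|\Phi v\|^2-\|v\|_2^2=\langle Ev,v\rangle$. The last inequality is Cauchy–Schwarz. □

The next lemma is a variant of the stability theorem of [5].

**Lemma 2.** *There is an integer $\Lambda=\Lambda(\alpha)\ge1$ with the following property. Suppose that $m\ge2$ and*

$$m/4\le\sigma^2\le m. \tag{2}$$

*Then one can compute in polynomial time a vector $y\in m^{-1}\mathbb Z^N$ with $\|y\|_0\le m$, such that some $x\in m^{-1}\mathbb Z^N$ satisfies*

$$\|x\|_0\le m,\qquad \|f-\Phi x\|^2\le\sigma^2+1,\qquad \|x-y\|_2^2\le\Lambda m. \tag{3}$$

*Proof.* Let $x^*$ attain $\sigma$, and let $S$ be its support. Compute a minimizer $z$ of $\frac12\|f-\Phi z\|^2+\|z\|_1$. This is a convex quadratic program, so it can be solved exactly in polynomial time [13].

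Put $w=z-x^*$. Comparing the values at $z$ and $x^*$ gives

$$\tfrac12\|\Phi w\|^2+\|w\|_1\le\sigma\|\Phi w\|+2\|w_S\|_1.$$

For $v=\operatorname{sign}(w_S)$, Lemma 1 gives

$$\|w_S\|_1=\langle\Phi v,\Phi w\rangle-\langle v,Ew\rangle\le\sqrt{2m}\,\|\Phi w\|+\alpha\|w\|_1.$$

Hence

$$\tfrac12\|\Phi w\|^2+(1-2\alpha)\|w\|_1\le4\sqrt m\,\|\Phi w\|.$$

It follows that $\|\Phi w\|^2\le64m$ and $\|w\|_1\le8m/(1-2\alpha)$. By Lemma 1, $\|w\|_2^2=O_\alpha(m)$.

Let $y^*$ keep the $m$ entries of $z$ of largest modulus. Then $\|y^*-z\|_2\le\|w\|_2$, so $\|y^*-x^*\|_2\le2\|w\|_2$. Obtain $x$ and $y$ by rounding $x^*$ and $y^*$ toward zero to multiples of $1/m$. Each vector moves by at most $m^{-1/2}$, which gives the last bound in (3).

Finally, $f-\Phi x^*$ is orthogonal to $\phi_j$ for $j\in S$. Thus $\|f-\Phi x\|^2\le\sigma^2+2/m$. □

We also use three classical theorems, all proved in [19]. For a subset $Y$ of an abelian group, $rY$ denotes the sum of $r$ copies of $Y$.

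**Lemma 3.** *Let $X$ and $Y$ denote finite nonempty subsets of an abelian group.*

*(a) (Balog–Szemerédi–Gowers) If $x_1+x_2=x_3+x_4$ has at least $c|X|^3$ solutions in $X$, then some $Y\subset X$ satisfies $|Y|\ge c'|X|$ and $|2Y|\le C'|Y|$. Here $c',C'>0$ depend only on $c>0$.*

*(b) (Plünnecke) If $|2Y|\le C|Y|$, then $|rY|\le C^r|Y|$.*

*(c) (Cauchy–Davenport) If the group has prime order $q$, then $|rY|\ge\min\{q,\ r(|Y|-1)+1\}$.*

## 3. Notations

**Notation for the algorithms.** Put

$$\theta:=\frac{1-2\alpha}{1-\alpha},\qquad \operatorname{err}(T):=\operatorname{dist}\big(f,\operatorname{span}\{\phi_j:j\in T\}\big).$$

When (2) holds, fix $x$ and $y$ as in Lemma 2. The algorithms know $y$ but not $x$. Define $\zeta_j=\langle f-\Phi y,\phi_j\rangle$. For every $v$,

$$\|f-\Phi(y+v)\|^2=\|f-\Phi y\|^2-2\langle\zeta,v\rangle+\|v\|_2^2+\langle Ev,v\rangle. \tag{4}$$

**The orthogonality graph.** Let $q\ge5$ be a prime and $\mathbb F=\mathbb F_q$. On $W=\mathbb F^d\oplus\mathbb F^d$ take the nondegenerate symmetric form

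$$(u,a)\cdot(u',a')=u^Ta'+u'^Ta.$$

A subspace is *isotropic* if the form vanishes identically on it. Its dimension is then at most $d$. A *line* is a one-dimensional subspace. In the lower bound we always take

$$m=q^{d-1}.$$

Let $\Omega$ be the matrix indexed by lines with $\Omega_{\ell\ell'}=1$ if $\ell\perp\ell'$, and $0$ otherwise. Let $J$ be the all-ones matrix. Define

$$\chi(t):=\frac1{q-1}\sum_{\lambda\ne0}e^{2\pi i\lambda t/q}.$$

Thus $\chi(0)=1$, $\chi(t)=-1/(q-1)$ for $t\ne0$, and $\chi$ has mean zero on $\mathbb F$.

The Fourier transform $\hat g(p)=q^{-d}\sum_{p'}g(p')e^{2\pi i\,p\cdot p'/q}$ is unitary. Given a real vector $z$ indexed by lines, put $g(0)=0$ and $g(p)=z_\ell$ for $p\in\ell\setminus\{0\}$. Averaging over scalars gives $\hat g(p)=q^{-d}\sum_{p'}\chi(p\cdot p')g(p')$. Since $\|g\|_2^2=(q-1)\|z\|_2^2$, we obtain the well-known spectral bound

$$z^T\big(\Omega-\tfrac1qJ\big)z=\frac m{q-1}\langle g,\hat g\rangle\le m\|z\|_2^2. \tag{5}$$

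**The set of lines attached to a formula.** Fix an integer $k\ge2$ and a formula as in Gap-ETH. We may assume that it has at most $3s$ variables and that each clause has three literals, possibly repeated.

Write $W$ as an orthogonal sum of *blocks* $W_1,\dots,W_h$, each a copy of $\mathbb F^k\oplus\mathbb F^k$. A *slot* is a triple $(i,j,l)$ with $1\le i\le h$ and $1\le j<l\le k$. It belongs to the block $W_i$.

Give every clause and every variable its own slot, using different blocks for clauses and for variables. This can be done with

$$d=kh\le\frac{8s}{k-1}+2k. \tag{6}$$

A clause *involves* the blocks containing its own slot and the slots of its variables.

For a slot $\tau=(i,j,l)$ and $t\in\mathbb F$, let

$$V(\tau,t):=\{(e_l,a)\in W_i:\ a_j=t\},$$

where $e_l$ is the $l$-th unit vector. The graph $\{(u,\Xi u)\}\subset W_i$ of a matrix $\Xi$ is isotropic exactly when $\Xi^T=-\Xi$. It meets $V(\tau,t)$ in one point if $\Xi_{jl}=t$, and in no point otherwise. We say that the slot $\tau$ *holds* the value $\Xi_{jl}$.

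We now form a list $R$ of vectors of $W$, counted with multiplicity. It has two kinds of entries.

* *Tests.* Take a clause with slot $\tau$, and take $t\in\{1,2,3\}$. Let $\tau'$ be the slot of the variable in its $t$-th literal, and let $b\in\{0,1\}$ be the value that makes this literal true. Include $v+v'$ for all $v\in V(\tau,t)$ and $v'\in V(\tau',b)$.
* *Anchors.* For every block, include $M:=\lceil3\Delta k^2q^{2k}\rceil$ copies of each of its vectors $(u,a)$ with $u\ne0$.

The clauses involving a given block have at most $M$ tests altogether.

In statements about $R$, implied constants may depend on $q,k,\Delta,\gamma$. We have $|R|=O(s)$. Each entry has nonzero components in at most two blocks, and $O(1)$ entries have a nonzero component in any given block.

Put

$$r_0:=M(q^k-1)h+s,\qquad \Psi(p):=\sum_{v\in R}\chi(v\cdot p),$$

and define

$$P:=\{\mathbb Fp:\ p\ne0,\ \ p\cdot p=0,\ \ \Psi(p)\ge r_0-\gamma s/2\}. \tag{7}$$

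Both conditions depend only on the line $\mathbb Fp$.

## 4. Main lemmas

The first lemma replaces the part of $x$ inside a known set by a computable vector that is nearly as good.

**Lemma 4.** *Fix $C\ge1$ and $\delta>0$. Assume (2), and let $m$ be sufficiently large in terms of $\alpha,C,\delta$. Given $T\supset\operatorname{supp}y$ with $|T|\le Cm$, one can compute in polynomial time a list of vectors supported in $T$, each with at most $m$ nonzero entries, that contains a vector $z$ with*

$$\|z\|_0=\|x_T\|_0,\qquad \|f-\Phi(z+x_{T^c})\|^2\le\sigma^2+\delta m. \tag{8}$$

*Proof.* Let $r$ be a constant, to be chosen below. Let $\tilde E$ be $E$ with its entries rounded to multiples of $m^{-3}$.

Fix indices $j_1,\dots,j_r$. Consider the vectors $z\in m^{-1}\mathbb Z^N$ supported in $T$ with $\|z\|_0\le m$ and $\|z-y\|_2^2\le\Lambda m$. Define the *signature* of such a vector to be

$$\Big(\|z\|_0,\ \|z-y\|_2^2,\ (\tilde E(z-y))_{j_1},\dots,(\tilde E(z-y))_{j_r}\Big).$$

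The signature is a sum of contributions of the coordinates in $T$, and its partial sums take $m^{O(r)}$ values. Each coordinate has $O(m^{3/2})$ possible values. Dynamic programming over the coordinates therefore finds, for every attained signature, a vector maximizing $\langle\zeta,z-y\rangle$. Our list consists of these vectors for all $N^r$ choices of indices.

We now exhibit a good choice. Put $U=T\cup\operatorname{supp}x$, so that $|U|\mu\le C+1$. Let $E_j$ be the $j$-th column of $E$ restricted to $U$. The matrix $|U|E_jE_j^T$ has Frobenius norm at most $(|U|\mu)^2$.

Choose $j_1,\dots,j_r$ independently and uniformly from $U$. Computing the variance shows that some choice satisfies

$$\Big\|\sum_{j\in U}E_jE_j^T-\frac{|U|}r\sum_{l=1}^rE_{j_l}E_{j_l}^T\Big\|_F\le\frac{(C+1)^2}{\sqrt r}. \tag{9}$$

Since $\operatorname{supp}y\subset T$, the vector $x_T$ is among those considered. Let $z$ be the listed vector with the same signature. Put $w=z-x_T$ and $x'=x+w=z+x_{T^c}$. Then

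$$\|x'-y\|_2=\|x-y\|_2,\qquad \langle\zeta,w\rangle\ge0,\qquad \|w\|_2^2\le4\Lambda m.$$

Also $(\tilde Ew)_{j_l}=0$, so $|(Ew)_{j_l}|\le m^{-3}\|w\|_1=O(m^{-2})$. By (9),

$$\|(Ew)_U\|_2^2\le O(m^{-3})+4\Lambda(C+1)^2m/\sqrt r.$$

Finally, (4) gives

$$\|f-\Phi x'\|^2-\|f-\Phi x\|^2\le\langle Ew,(x'-y)+(x-y)\rangle\le2\sqrt{\Lambda m}\,\|(Ew)_U\|_2.$$

This is at most $\delta m-1$ when $r$ and $m$ are large enough. Together with (3), it proves (8). □

The next lemma analyzes the greedy step and produces the constant $B(\alpha,K)$.

**Lemma 5.** *Let $0<\delta<\theta$. Let $S_1,S_2,U$ be disjoint index sets and $n$ an integer, with*

$$S_2\ne\emptyset,\qquad |S_1|+|S_2|\le m\le n\le|U|,\qquad |U|\mu\ge1/\delta.$$

*Let $\rho$ be the residual of $f$ after projection onto $\operatorname{span}\{\phi_j:j\in S_1\}$. Suppose that*

$$\min_{j\in U}|\langle\rho,\phi_j\rangle|\ge b:=\max_{j\in S_2}|\langle\rho,\phi_j\rangle|.$$

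*Then every $U'\subset U$ with $|U'|=n-|S_1|$ satisfies*

$$\operatorname{err}(S_1\cup U')^2\le\Big(1+\frac{\max\{0,\ (1+n\mu)^{-1}-\theta\}}{\theta-\delta}\Big)\operatorname{err}(S_1\cup S_2)^2. \tag{10}$$

*Proof.* Put

$$\sigma'=\operatorname{err}(S_1\cup S_2),\qquad \lambda=b^2/\mu,\qquad t=|S_1|\mu,\qquad a=\alpha-t\ge|S_2|\mu.$$

For $v$ supported in $S_1\cup S_2$, let $s_i=\mu\|v_{S_i}\|_1$. By Cauchy–Schwarz, $(s_1+s_2)^2\le s_1^2/t+s_2^2/(1-t)$, where $s_1^2/t$ is read as $0$ if $t=0$. Lemma 1 therefore gives

$$\mu\|\Phi v\|^2\ge\frac{s_1^2}t+\frac{s_2^2}a-(s_1+s_2)^2\ge s_2^2\Big(\frac1a-\frac1{1-t}\Big)=\frac{s_2^2}{\psi(a)},$$

where $\psi(a):=a+a^2/(1-\alpha)$. Also $\langle\rho,\Phi v\rangle\le bs_2/\mu$. Hence

$$\|\rho\|^2-\sigma'^2=\max_v\big(2\langle\rho,\Phi v\rangle-\|\Phi v\|^2\big)\le\lambda\psi(a). \tag{11}$$

Now take any nonempty $U''\subset U$ and put $u=|U''|\mu$. Let $g=\sum_{j\in U''}\pm\phi_j$, with signs chosen so that $\langle\rho,g\rangle\ge b|U''|$. Since $\|g\|^2\le|U''|(1+u)$, subtracting the best multiple of $g$ from $\rho$ gives

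$$0\le\operatorname{err}(S_1\cup U'')^2\le\|\rho\|^2-\lambda\frac u{1+u}. \tag{12}$$

With $U''=U$, this yields $\|\rho\|^2\ge\lambda(1-\delta)$. Since $\psi(a)\le\psi(\alpha)=1-\theta$, inequality (11) implies

$$\lambda\le\sigma'^2/(\theta-\delta). \tag{13}$$

With $U''=U'$, we have $u=a+n\mu-\alpha$. Then (11) and (12) give

$$\operatorname{err}(S_1\cup U')^2\le\sigma'^2+\lambda\Big(\psi(a)-\frac{a+n\mu-\alpha}{1+a+n\mu-\alpha}\Big).$$

The bracket is nondecreasing in $a\in[0,\alpha]$, because $\psi'\ge1$ and $n\mu\ge\alpha$. At $a=\alpha$ it equals $(1+n\mu)^{-1}-\theta$. Applying (13) proves (10). □

The remaining lemmas serve the lower bound. We first show that a dense subgraph with $O(m)$ vertices has a large part in one subspace.

**Lemma 6.** *For every $K\ge1$ and $\eta>0$ there are $c>0$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $d$. Let $Q$ be a set of at most $Km$ lines with*

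$$\sum_{\ell,\ell'\in Q}\Omega_{\ell\ell'}\ge\eta^2m^2.$$

*Then some $d$-dimensional subspace of $W$ contains at least $cm$ lines of $Q$.*

*Proof.* All constants below are positive and depend only on $K$ and $\eta$. We take $q$ large in terms of them.

Let $X$ be the set of nonzero vectors on the lines of $Q$, and let $g=1_X$. Since $\eta m\le|Q|\le Km$, we have $\eta q^d/2\le|X|\le Kq^d$. By the identity in (5),

$$\sum_{p\in X}\hat g(p)\ge\frac{q-1}m\Big(\eta^2m^2-\frac{K^2m^2}q\Big)\ge\frac{\eta^2q^d}4.$$

Hölder's inequality gives $\sum_p|\hat g(p)|^4\ge c_1q^d$. The number of solutions of $x_1+x_2=x_3+x_4$ in $X$ equals $q^{2d}\sum_p|\hat g(p)|^4$, so it is at least $c_2|X|^3$. By Lemma 3(a), there is $Y\subset X$ with

$$|Y|\ge c_3|X|,\qquad |2Y|\le C_1|Y|.$$

Call a line of $Q$ *rich* if it contains at least $c_3(q-1)/2$ points of $Y$. At least $c_3|Q|/2$ lines are rich. By Lemma 3(c), applied inside the line, each rich line is contained in $rY$ for $r=\lceil4/c_3\rceil$.

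Let $Z$ be the union of the rich lines. It contains $0$ and is closed under scalar multiplication. By the count of rich lines and Lemma 3(b),

$$|Z|\ge c_4q^d,\qquad |4Z|\le|4rY|\le C_2q^d. \tag{14}$$

Suppose that $v\in3Z\setminus2Z$. The $q$ sets $Z+\lambda v$, $\lambda\in\mathbb F$, lie in $4Z$. They are pairwise disjoint, since $z+\lambda v=z'+\lambda'v$ with $\lambda\ne\lambda'$ would put $v$ in $2Z$. This contradicts (14) when $q>C_2/c_4$.

Thus $3Z\subset2Z$, and so $2Z$ is a subspace. Its size is a power of $q$ between $c_4q^d$ and $C_2q^d$. For large $q$, its dimension is therefore $d$. It contains all rich lines, so we may take $c=c_3\eta/2$. □

**Lemma 7.** *Suppose that every assignment violates at least $\gamma s$ clauses. If $R'$ is a sublist of $R$ with $v\cdot v'=0$ for all $v,v'\in R'$, including $v=v'$, then*

$$|R'|\le r_0-\gamma s.$$

*Proof.* Let $L_i$ be the span of the anchors of $W_i$ that belong to $R'$. It is isotropic, so $|L_i|\le q^k$.

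Call the block *regular* if $L_i$ has $q^k-1$ vectors $(u,a)$ with $u\ne0$. In that case $L_i$ is the graph of a matrix and equals its own orthogonal complement in $W_i$.

A block that is not regular contributes at most $M(q^k-2)$ anchors. Together with all tests of the clauses involving it, it contributes at most $M(q^k-1)$ entries. Hence $|R'|$ is at most $M(q^k-1)h$ plus the number of tests in $R'$ whose clauses involve only regular blocks.

Consider such a test. Each of its two components is orthogonal to the corresponding $L_i$, and so lies in $L_i$. Its number $t$ must therefore be the value held by the slot of the clause, and both components are then determined. So the clause has at most one test in $R'$.

If the clause has such a test, the slot of the variable in its $t$-th literal holds the value that makes the literal true. Assign *true* exactly to the variables whose slots lie in regular blocks and hold $1$. This assignment satisfies every clause just counted, so there are at most $(1-\gamma)s$ of them. □

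The list $R$ has only $O(s)$ entries. The next lemma shows that $\Psi$ nevertheless transfers the gap of Lemma 7 to almost all vectors of a subspace.

**Lemma 8.** *Let $s$ be sufficiently large in terms of $q,k,\Delta,\gamma$.*

*(a) If the formula is satisfiable, then $P$ contains $m$ pairwise orthogonal lines.*

*(b) If every assignment violates at least $\gamma s$ clauses, then every $d$-dimensional subspace of $W$ contains at most $2m/(q-1)$ lines of $P$.*

*Proof.* (a) Put a satisfying assignment in the variable slots. In each clause slot put the number of a true literal, and put $0$ in the unused slots. This defines a skew-symmetric matrix in every block. Let $L$ be the direct sum of their graphs. Then $L=L^\perp$, and $L$ contains exactly $r_0$ entries of $R$.

Let $p$ be uniform in $L$. If $v\in L$, then $\chi(v\cdot p)=1$. Otherwise $v\cdot p$ is uniform in $\mathbb F$. Hence $\mathbb E\Psi(p)=r_0$.

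The components of $p$ in different blocks are independent. So each term of $\Psi$ is correlated with only $O(1)$ terms, and $\operatorname{Var}\Psi=O(s)$. By Chebyshev's inequality, only $O(m/s)$ lines of $L$ are outside $P$. The subspace $L$ has $(q^d-1)/(q-1)\ge m(1+1/q)$ lines, which proves (a).

(b) Let $\dim L=d$. It is enough to show that a uniform $p\in L$ satisfies the conditions in (7) with probability at most $2/q$.

If $L$ is not isotropic, then $p\cdot p$ is a nonzero quadratic polynomial on $L$, because $q$ is odd. By the Schwartz–Zippel bound, it vanishes with probability at most $2/q$.

Now let $L=L^\perp$. Start from $L'=L$. As long as some subspace $L'+\mathbb Fv$ contains at least $\sqrt s$ more entries of $R$ than $L'$, replace $L'$ by it. The process stops after $j=O(\sqrt s)$ steps. At that point

$$L'^\perp\subset L\subset L',\qquad \dim L'=d+j,\qquad \dim L'^\perp=d-j.$$

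So the form has rank $2j$ on $L'$.

Consider the matrix $(v\cdot v')$ indexed by the entries of $R$ in $L'$. Its column space is spanned by at most $2j$ columns, and each column has $O(1)$ nonzero entries. It therefore has only $O(\sqrt s)$ nonzero rows. Delete the corresponding entries of $R$ and apply Lemma 7. This gives

$$\sum_{v\in R,\ v\in L'}\chi(v\cdot p)\le r_0-\gamma s+O(\sqrt s)\qquad\text{for all }p. \tag{15}$$

Next let $p$ be uniform in a fixed coset of $L'^\perp$. For $v\notin L'$, the value $v\cdot p$ is uniform in $\mathbb F$. For $v,v'\notin L'$, the values $v\cdot p$ and $v'\cdot p$ are independent unless $v'\in L'+\mathbb Fv$. By the stopping rule, each $v$ has fewer than $\sqrt s$ such partners in $R$.

The sum of the terms of $\Psi$ not included in (15) therefore has mean zero and variance $O(s^{3/2})$. By (15) and Chebyshev's inequality,

$$\Pr\{\Psi(p)\ge r_0-\gamma s/2\}=O(s^{-1/2})\le2/q.$$

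Since $L$ is a union of cosets of $L'^\perp$, this proves (b). □

## 5. Proofs of the theorems

We begin with a reduction common to Theorems 1 and 3. If $m$ is bounded by a constant, exhaustive search takes polynomial time. So we may assume that $m$ is as large as needed. If $\sigma=0$, then OMP solves the problem.

Otherwise $\sigma^2$ is a ratio of Gram determinants, hence a positive rational number of polynomial length. Thus one of polynomially many multiples $2^jf$, $j\in\mathbb Z$, satisfies (2). We run the algorithm on all of them, undo the scaling, and keep the best output. The running time does not depend on whether the scale is correct. So we may assume (2) in the analysis.

### 5.1. Proof of Theorem 1

Choose a small rational $\delta\in(0,\theta)$, and put

$$n=\lfloor Km\rfloor,\qquad C=\lceil\max\{K,1/(\alpha\delta)\}\rceil,\qquad \nu=\lceil\Lambda/\delta^2\rceil.$$

Start with $T_0=\operatorname{supp}y$. For $i=0,\dots,\nu-1$, do the following.

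1. Branch over all vectors $z_i$ in the list of Lemma 4 for $T_i$, taken with the constants $1+\nu C$ and $\delta$.
2. Let $\rho_i$ be the residual of $f$ after projection onto $\operatorname{span}\{\phi_j:j\in\operatorname{supp}z_i\}$.
3. Let $U_i$ consist of the $Cm$ indices outside $T_i$ with the largest values $|\langle\rho_i,\phi_j\rangle|$, or of all remaining indices if there are fewer. Put $T_{i+1}=T_i\cup U_i$.
4. Record a candidate set, consisting of $\operatorname{supp}z_i$ and $\min\{|U_i|,\ n-\|z_i\|_0\}$ indices of $U_i$.

Return the projection of $f$ for the best candidate. It has at most $n\le Km$ terms. The branching has constant depth and polynomial degree, so the running time is polynomial.

Follow a branch on which every $z_i$ satisfies (8). The sets $U_i$ are disjoint from each other and from $\operatorname{supp}y$. By (3), $\sum_i\|x_{U_i}\|_2^2\le\Lambda m$. Hence some $i$ has

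$$\|x_{U_i}\|_2^2\le\delta^2m.$$

Put $S_1=\operatorname{supp}z_i$ and $S_2=\operatorname{supp}x\setminus T_{i+1}$. Then $|S_1|+|S_2|\le m$. By (8), Lemma 1 and (2),

$$\operatorname{err}(S_1\cup S_2)\le\sqrt{\sigma^2+\delta m}+\|\Phi x_{U_i}\|\le(1+5\delta)\sigma.$$

If $S_2=\emptyset$, the candidate of this round has error at most $(1+5\delta)\sigma$.

Otherwise $|U_i|=Cm$, and Lemma 5 applies with $U=U_i$. As $\delta\to0$ and $m\to\infty$, the factor in (10) tends to

$$\max\Big\{1,\ \frac1{\theta(1+K\alpha)}\Big\}=B(\alpha,K)^2.$$

Taking $\delta$ small and then $m$ large proves Theorem 1. □

### 5.2. Proof of Theorem 2

Suppose that a polynomial-time $(\alpha,K,B)$-algorithm exists with $1\le B<B(\alpha,K)$. Then $B^2\theta<1/(1+K\alpha)$.

Choose a small rational $\eta>0$, and then a large prime $q$. We require that Lemma 6 applies, that its constant satisfies $c>2/(q-1)$, and that

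$$B^2\Big(\frac1\kappa-\frac\alpha{1-\alpha}\Big)<\frac1\kappa-\frac{K\alpha}{K\alpha+1-\eta},\qquad \kappa:=1-\frac2q. \tag{16}$$

This is possible because the two sides of (16) tend to $B^2\theta$ and $1/(1+K\alpha)$. Neither $\eta$ nor $q$ depends on the block size $k$.

Given a formula with $s$ large, construct $P$ by (7). If $|P|<m$, reject. This is correct by Lemma 8(a).

Otherwise put $\mu=\alpha/m$, restrict $\Omega$ and $J$ to $P$, and define

$$G:=(1+\mu)I+\mu J-2\mu\Omega.$$

Every line of $P$ is orthogonal to itself. So $G$ has diagonal entries $1$ and off-diagonal entries $\pm\mu$. By (5),

$$G-\kappa\mu J\succeq(1+\mu-2\alpha)I\succeq0.$$

By the Schur complement criterion, there are vectors $\phi_\ell$, $\ell\in P$, with Gram matrix $G$, and a vector $f$ with

$$\langle f,\phi_\ell\rangle=1,\qquad \|f\|^2=1/(\kappa\mu).$$

This is a valid input with $m\mu=\alpha$. For any $z$, writing $t=\mu\sum_\ell z_\ell$, we have

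$$\mu\|f-\Phi z\|^2=\frac1\kappa-2t+t^2+\mu(1+\mu)\|z\|_2^2-2\mu^2z^T\Omega z. \tag{17}$$

*Suppose that the formula is satisfiable.* Let $z$ be constant on the $m$ lines of Lemma 8(a) and zero elsewhere. Then (17) equals $\kappa^{-1}-2t+t^2(1+\mu-\alpha)/\alpha$. Minimizing over $t$ gives

$$\mu\,\sigma_m(f)^2\le\frac1\kappa-\frac\alpha{1+\mu-\alpha}. \tag{18}$$

*Suppose that every assignment violates at least $\gamma s$ clauses.* By Lemmas 6 and 8(b), the restriction of $\Omega$ to any set of at most $Km$ lines of $P$ has Frobenius norm less than $\eta m$. So every $z$ with $\|z\|_0\le Km$ satisfies

$$z^T\Omega z\le\eta m\|z\|_2^2,\qquad \mu\|z\|_2^2\ge\frac{t^2}{K\alpha}.$$

The second inequality is Cauchy–Schwarz. Since $2\alpha<1$, identity (17) yields

$$\mu\|f-\Phi z\|^2\ge\frac1\kappa-2t+t^2\Big(1+\frac{1-\eta}{K\alpha}\Big)\ge\frac1\kappa-\frac{K\alpha}{K\alpha+1-\eta}. \tag{19}$$

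Run the algorithm, and accept exactly when $\mu\|f-\Phi z\|^2$ is below the last expression in (19). Since $\mu\to0$ as $s\to\infty$, relations (16), (18) and (19) show that this solves the problem in Gap-ETH for all large $s$.

The dictionary has at most $q^{2d}$ elements. By (6), the total running time is

$$O\big(2^{c's/(k-1)}s^{O(1)}\big),$$

where $c'$ depends on $q$ and on the algorithm, but not on $k$. Choosing $k$ with $c'/(k-1)<c_0$ contradicts Gap-ETH. □

### 5.3. Proof of Theorem 3

Put $E'=E-\mu I$. Its entries are bounded by $\mu$ and its diagonal entries equal $-\mu$. Hence its principal submatrices of order at most two are negative semidefinite.

Let $v=x-y$. By (3), $\|v\|_1\le D:=2\Lambda m$. Thus $v$ is the mean of a random vector with values in $\{0,\pm De_1,\dots,\pm De_N\}$. The image of each such value under $E'$ has entries bounded by $\Lambda$.

Fix a rational $\delta>0$. By Hoeffding's inequality and a union bound, some average $w$ of $O(\Lambda^2\delta^{-2}\log N)$ such values satisfies

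$$\|E'(v-w)\|_\infty\le\delta.$$

We enumerate all $N^{O(\log N)}$ possibilities for $w$ and for $m'=\|x\|_0\le m$. Consider the correct one.

Let $\pi=(\pi_1,\dots,\pi_N)$ be probability distributions on $m^{-1}\mathbb Z\cap[-D,D]$. Denote their means by $\bar v_j$ and their second moments by $\omega_j$. By linear programming, minimize

$$F(\pi):=\|f-\Phi y\|^2-2\langle\zeta,\bar v\rangle+(1+\mu)\sum_j\omega_j$$

subject to

$$\sum_j\pi_j\{t:t\ne-y_j\}=m',\qquad \|\bar v\|_1\le D,\qquad \|E'(\bar v-w)\|_\infty\le\delta. \tag{20}$$

Put $\Theta(\pi)=F(\pi)+\langle E'\bar v,\bar v\rangle$. If all $\pi_j$ are point masses, then $\Theta(\pi)=\|f-\Phi(y+\bar v)\|^2$ by (4). The point masses at the entries of $v$ are feasible. Moreover, every feasible $\pi$ satisfies

$$|\langle E'\bar v,\bar v\rangle-\langle E'v,v\rangle|\le\|E'(\bar v-v)\|_\infty\|\bar v+v\|_1\le4\delta D.$$

So the minimizer has

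$$\Theta(\pi)\le\sigma^2+1+8\Lambda\delta m.$$

We now round $\pi$, preserving only the first constraint in (20). Suppose that some distribution is not a point mass. One of the following moves is available.

* If some $\pi_j$ gives positive mass to two values different from $-y_j$, move mass between these values.
* Otherwise, each distribution that is not a point mass is supported on $-y_j$ and one other value. Since $m'$ is an integer, there are at least two such distributions. Move mass onto $-y_j$ in one of them, and the same amount off $-y_{j'}$ in another.

Either move can be made in both directions until a positive probability becomes zero. Along this segment, $F$ is affine and at most two coordinates of $\bar v$ change. Hence $\Theta$ is concave, and at one endpoint it is no larger than before. Go to that endpoint.

Each step increases the number of zero probabilities and uses only additions and subtractions of the existing ones. After polynomially many steps, all distributions are point masses. The vector $z=y+\bar v$ then satisfies

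$$\|z\|_0=m'\le m,\qquad \|f-\Phi z\|^2\le\sigma^2+1+8\Lambda\delta m.$$

By (2), the right side is at most $(1+\varepsilon)^2\sigma^2$ for small $\delta$ and large $m$. Returning the best vector found proves Theorem 3. □
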